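\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{0}}
\allowdisplaybreaks

\begin{document}
\title{Attribute-Based Private Access Control\\ Against a Dishonest User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous distributed attribute-based private access control (HetDAPAC), each of $D$ dedicated servers verifies one sensitive $K$-valued attribute of a user, and a central server verifies the other attributes. The user should receive only the record that matches its attributes. The scheme of Meel and Ulukus achieves the rate $\frac{1}{K+1}$, but a user who alters a query can read from other records. We ask how much must be downloaded if secrecy is to hold for \emph{every} choice of queries. We consider one-round schemes with non-colluding servers, perfect privacy and secrecy, $D\geq3$, and unlimited upload and common randomness. For $K=2$, we show that the minimum download per message symbol is exactly $D+\frac{2}{D+1}$, and we find the entire trade-off between the central and the average dedicated download. For $K\geq4$, the minimum lies between $K+D-1$ and $K+D-1+\frac1D$. The same holds for $K=3$ with the lower bound reduced by $\frac{2}{D+2}$. Finally, if a server may also compute on records that do not match the attribute it verified, the minimum is exactly $D$ for every $K$.
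\end{abstract}

\section{Introduction}
Distributed attribute-based private access control (DAPAC) was introduced by Jafarpisheh, Mirmohseni and Maddah-Ali \cite{dapac}. A database holds one message for each vector of $N$ attributes with $K$ values each. Every server verifies one attribute of the user, must learn nothing about the others, and answers from the messages that match this attribute. The scheme in \cite{dapac} has rate $\frac1{2K}$. In the $(N,D,K)$ HetDAPAC system of Meel and Ulukus \cite{het}, only $D$ attributes are sensitive, and a central server verifies and announces the rest. They achieve the rate $\frac1{K+1}$. Their later work \cite{hetlong} adds a scheme of rate $\frac{D+1}{2KD}$ with more balanced downloads.

These schemes are proved secret for a user who sends the prescribed queries. However, the user is the very party that access control is meant to restrain, and attribute privacy prevents a server from seeing what a query is aimed at. The next example shows the consequence.

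\begin{example}\label{ex:attack}
Take the $(3,2,2)$ system of \cite[Example~2]{het}, where the user has attributes $(a,2,y)$. One answer of the central server is
\begin{align}
h_{11}^T[w_{a1y}(1);w_{a2y}(1)]+s_{11}.
\end{align}
Server 1 combines the same two symbols using the vector it receives, and adds the same $s_{11}$. The user is supposed to send $h_{11}+e_2$ and decode $w_{a2y}(1)$, where $e_j$ is the $j$th unit vector. If it sends $h_{11}+e_1$, it decodes $w_{a1y}(1)$, to which it has no right. Both vectors are uniform, so server 1 notices nothing.
\end{example}

For general parameters, this substitution in the rate-$\frac1{K+1}$ scheme reveals any chosen sub-packet of any message that has the user's public attributes and just \emph{one} of its sensitive attributes. After $D$ sessions, the user has that whole message. In the scheme of \cite{dapac}, it reveals a sub-packet of any message that shares two attributes with the user. Reference \cite{dapac} does discuss misdirected queries, and argues that they cost the user part of its own message, but this does not protect the other messages. The query-free baseline in \cite{dapac} leaves nothing to alter, but its rate is $\frac{1}{NK^{N-1}}$.

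In this work, we ask for the capacity when secrecy holds for arbitrary queries. To our knowledge, this has not been studied, and no converse is given in \cite{dapac,het,hetlong}. The closest work is on symmetric private information retrieval (SPIR). Its capacity for an honest user was found in \cite{spir}. Dishonest users were treated by Gertner et al.~\cite{gikm}, who introduced conditional disclosure of secrets (CDS) to release a key only when the queries are consistent; see also \cite{cdms}. Applebaum and Arkis \cite{aa} gave multi-party CDS with four bits per party per secret bit, for long secrets. Using it as a separate key-release step would add up to $4(D+1)$ downloaded symbols per key symbol. Access control for multi-server retrieval has also been studied in other models \cite{hog,docstar}, without capacity results.

We show that every dedicated server must send at least as many symbols as the message has, and that the entire consistency check fits inside these symbols. Our main contribution is to determine how much more is needed. For binary attributes, the interference from all dedicated servers can be aligned in a single direction, and the central server then sends only a $\frac{2}{D+1}$ fraction of a message. This is optimal. For $K\geq3$, we prove that no comparable saving exists: the additional download is $K-1$, up to $O(1/D)$. All our converses hold for nonlinear schemes.

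\section{System Model}
We use the $(N,D,K)$ system of \cite{het} with a stronger secrecy constraint. Throughout, $D\geq3$ and $K\geq2$. The dedicated servers are indexed by $[D]=\{1,\ldots,D\}$ and the central server by $0$. The servers follow the protocol and do not collude.

\subsubsection{Verification Phase}
Server $0$ verifies the $N-D$ public attributes and relays them. This leaves $K^D$ messages $\mathcal{W}=(W_{\bu})_{\bu\in\Omega}$, where $\Omega=\{0,\ldots,K-1\}^D$. They are independent and uniform on $\F_q^L$. The user's sensitive attribute vector $\bv$ is uniform on $\Omega$, and server $n\in[D]$ verifies $v_n$. Attributes cannot be forged. The servers share fresh common randomness $\mathcal{S}$, independent of $\mathcal{W}$ and hidden from the user.

\subsubsection{Message Retrieval Phase}
Each server receives one query and returns one answer. Server $n$ has a finite set of accepted queries, which may depend on $v_n$ if $n\in[D]$. It treats any other string as a fixed accepted query. The answer $A_0$ is a function of the query to server $0$, $\mathcal{W}$ and $\mathcal{S}$. For $n\in[D]$, the answer $A_n$ is a function of $v_n$, the query to server $n$, $\mathcal{S}$ and the \emph{accessible} messages
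\begin{align}\label{access}
\mathcal{W}^n=(W_{\bu}:u_n=v_n).
\end{align}

An honest user draws accepted queries $Q=(Q_0,\ldots,Q_D)$ from a distribution determined by $\bv$, with $(\bv,Q)$ independent of $(\mathcal{W},\mathcal{S})$. Let $A=(A_0,\ldots,A_D)$. \emph{Attribute privacy} and \emph{correctness} require
\begin{align}
I(Q_0;\bv)=0,\quad I(Q_n;\bv|v_n)&=0,\quad n\in[D],\label{priv}\\
H(W_{\bv}|\bv,Q,A)&=0.\label{corr}
\end{align}
The new constraint is \emph{robust secrecy}. For every fixed $\bv$ and \emph{every} fixed tuple of accepted queries, the resulting answers satisfy
\begin{align}\label{robust}
I\big((W_{\bu})_{\bu\neq\bv};A\,\big|\,W_{\bv}\big)=0.
\end{align}
That is, the law of $A$ given $\mathcal{W}$ depends only on $W_{\bv}$. This also covers a user who chooses each query after seeing earlier answers. Indeed, given $\mathcal{W}$, the probability of a transcript is the probability of its answers under its fixed queries, times a factor that depends only on the user's strategy and the transcript.

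The length of an answer may depend on the server's query and verified attribute. Let $d_nL$ be the expected number of symbols that an honest user downloads from server $n$, and let $d=\frac1D\sum_{n\in[D]}d_n$. The rate is $1/(d_0+Dd)$ and the load ratio is $\ell=d/d_0$. A pair $(d_0,d)$ is \emph{achievable} if it is a limit of pairs of schemes satisfying \eqref{priv}--\eqref{robust}. The \emph{robust capacity} $C$ is the supremum of the rates of such schemes. There is no limit on $L$, on the query size, or on $H(\mathcal{S})$.

\section{Main Results}

\begin{theorem}\label{thm:binary}
For an $(N,D,2)$ HetDAPAC system with $D\geq3$ and robust secrecy, a pair $(d_0,d)$ with $d_0\geq0$ is achievable if and only if
\begin{align}\label{region}
d\geq1,\qquad \frac{D+1}{2}\,d_0+D(d-1)\geq1.
\end{align}
Consequently,
\begin{align}
\frac1C=D+\frac{2}{D+1}.
\end{align}
\end{theorem}

The scheme is given in Section~\ref{sec:binary}, and the converse in Section~\ref{sec:conv}.

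\begin{remark}
By \eqref{region}, the best rate at load ratio $\ell$ is
\begin{align}
R(\ell)=\frac{1}{D\ell+1}\min\left\{\ell,\ \frac{D\ell}{D+1}+\frac12\right\}.
\end{align}
Setting $d_0=0$ shows that the robust capacity of the $(N,2)$ DAPAC system of \cite{dapac} is exactly $\frac1{N+1}$ for $N\geq3$. Thus, for binary attributes, downloading from the central server raises the robust capacity by a factor of at most $\frac87$.
\end{remark}

\begin{theorem}\label{thm:general}
For an $(N,D,K)$ HetDAPAC system with $D\geq3$ and $K\geq4$, the robust capacity satisfies
\begin{align}
K+D-1\leq\frac1C\leq K+D-1+\frac1D.
\end{align}
For $K=3$ and $D\geq3$, we have $D+2-\frac{2}{D+2}\leq\frac1C\leq D+2+\frac1D$.
\end{theorem}

In \cite{dapac,het}, every server stores all messages, and \eqref{access} is a rule about which of them it may use. By Example~\ref{ex:attack}, this rule does not ensure robust secrecy. The next theorem shows that robust secrecy does not need the rule either, and that the rule is the only reason why $C$ depends on $K$.

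\begin{theorem}\label{thm:free}
Let $D\geq3$ and $K\geq2$. If every answer may depend on all of $\mathcal{W}$, while \eqref{priv}--\eqref{robust} are still required, then the capacity is exactly $\frac1D$.
\end{theorem}

The schemes for Theorems~\ref{thm:general} and \ref{thm:free} are given in Section~\ref{sec:ach}, and their converses in Section~\ref{sec:conv}.

\begin{remark}
We optimize only the download. The queries and the common randomness in our schemes are at least exponential in $K^D$, far more than in \cite{het}. One query can serve many message blocks, but each block needs fresh common randomness. The exact capacity for $K\geq3$, and the case $D=2$, remain open.
\end{remark}

\section{Achievable Scheme}\label{sec:ach}

\subsection{Motivating Example}
\begin{example}\label{ex:free}
Let $L=1$, view $\mathcal{W}$ as a column vector, and ignore \eqref{access}. As in \cite{cgks}, the user picks a uniform vector $h$. It asks server 1 for $(h+e_{\bv})^T\mathcal{W}$, server 2 for $-h^T\mathcal{W}$, and the other dedicated servers for $0$. The answers add up to $W_{\bv}$, but so far the user could aim at any message.

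Now let each dedicated server add a pad indexed by its verified attribute and its query. The user then needs the sum of $D$ particular pads. Using $\mathcal{S}$, every server can tabulate these sums for all \emph{honest} choices of attributes and queries. We let the user privately retrieve one entry of this table from servers 1 and 2, inside the symbols that they already send. Server 3 checks that exactly one entry is requested. A user with inconsistent queries finds no entry that removes its pads.
\end{example}

The use of masks that cancel only for consistent queries comes from \cite{gikm}. The three-server check below is in the spirit of \cite{ikos}, and hides a table index by a random shift as in \cite{ottt}.

\subsection{Enforcing Robust Secrecy}
Let $\F$ be a finite extension of $\F_q$. In Sections~\ref{sec:ach} and \ref{sec:binary}, all lengths are counted in symbols of $\F$, which does not affect $d_0$ or $d$. A \emph{plan} is a tuple $p=(\bv,\Lambda_0,\ldots,\Lambda_D,T)$. Here $\Lambda_0$ is a linear map from the messages to $\F^{r_0}$, each $\Lambda_n$ with $n\in[D]$ is a linear map from the messages to $\F^r$, and $T\in\F^{r\times r_0}$. We require that, identically in $\mathcal{W}$,
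\begin{align}\label{additive}
T\Lambda_0(\mathcal{W})+\sum_{n\in[D]}\Lambda_n(\mathcal{W})=JW_{\bv}
\end{align}
for some matrix $J=J(p)$. An \emph{additive scheme} assigns a random plan to each $\bv$, such that the law of $\Lambda_0$ does not depend on $\bv$ and the law of $\Lambda_n$ depends only on $v_n$.

\begin{lemma}\label{lem:compile}
Let $D\geq3$. An additive scheme in which $J$ is always injective yields a scheme satisfying \eqref{priv}--\eqref{robust} with $d_n=r/L$ for $n\in[D]$ and $d_0=r_0/L$. If $J$ is always injective modulo the column space of $T$, then we may take $d_0=0$. The answer of server $n$ depends on the messages only through $\Lambda_n$.
\end{lemma}

\begin{proof}
Number all plans that can occur, over all $\bv$, by the elements of a cyclic group $\mathbb{Z}_\nu$. We mark the components of plan $p$ with a superscript. The common randomness consists of the following independent uniform variables:
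\begin{itemize}
\item a pad $s_0(\Lambda)\in\F^{r_0}$ for each value $\Lambda$ of $\Lambda_0$;
\item a pad $s_n(k,\Lambda)\in\F^r$ for each $n\in[D]$ and each value $(k,\Lambda)$ of $(v_n,\Lambda_n)$;
\item matrices $U,V\in\F^{r\times\nu}$, and $s(\beta)\in\F^r$ for each $\beta\in\mathbb{Z}_\nu$;
\item a tuple $(\rho_1,\ldots,\rho_D)$ of vectors in $\F^r$ with sum zero.
\end{itemize}
Every server can compute the table
\begin{align}
\Pi(p)=T^ps_0(\Lambda_0^p)+\sum_{n\in[D]}s_n(v_n^p,\Lambda_n^p),\quad p\in\mathbb{Z}_\nu.
\end{align}

\emph{Query construction:} The user draws its plan $p$, and independent uniform $\beta\in\mathbb{Z}_\nu$ and $x\in\F^\nu$. It sets $\delta=p-\beta$ and $y=e_\delta-x$. Server $n$ receives $\Lambda_n$, and accepts it if it occurs in some plan (together with the verified $v_n$, for $n\in[D]$). In addition, servers 1, 2 and 3 receive $(x,\beta)$, $(y,\beta')$ and $(x',\delta)$, respectively. An honest user takes $\beta'=\beta$ and $x'=x$. Each of the three pairs is then uniform and independent of $p$, so \eqref{priv} holds.

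\emph{Answer generation:} The servers return
\begin{align}
A_0&=\Lambda_0(\mathcal{W})+s_0(\Lambda_0),\\
A_n&=\Lambda_n(\mathcal{W})+s_n(v_n,\Lambda_n)+\rho_n+z_n,\quad n\in[D],
\end{align}
where $z_n=0$ for $n>3$, and
\begin{align}
z_1&=Ux+s(\beta)-\textstyle\sum_ix_i\Pi(i+\beta),\\
z_2&=Vy-s(\beta')-\textstyle\sum_iy_i\Pi(i+\beta'),\\
z_3&=-Ux'-V(e_\delta-x').
\end{align}

\emph{Robust secrecy:} Fix $\bv$, the messages, and arbitrary accepted queries. Let $\Sigma=A_1+\cdots+A_D$. Given $(A_0,\Sigma)$, the $\rho_n$ make $(A_1,\ldots,A_D)$ uniform among the tuples with sum $\Sigma$. It therefore suffices to consider $(A_0,\Sigma)$. The variables $U$, $V$ and $s(\cdot)$ enter this pair only through the summand
\begin{align}
U(x-x')+V(y+x'-e_\delta)+s(\beta)-s(\beta')
\end{align}
of $\Sigma$. Unless $x'=x$, $x+y=e_\delta$ and $\beta'=\beta$, this summand is uniform, and so is $(A_0,\Sigma)$.

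Suppose that the three equalities hold, and define $p=\delta+\beta$. Then $z_1+z_2+z_3=-\Pi(p)$. If $(v_n,\Lambda_n)\neq(v_n^p,\Lambda_n^p)$ for some $n\in[D]$, the pad $s_n(v_n,\Lambda_n)$ occurs exactly once in $\Sigma$, and $(A_0,\Sigma)$ is again uniform. Otherwise $\bv^p=\bv$, and \eqref{additive} gives
\begin{align}\label{decode}
\Sigma=J(p)W_{\bv}-T^pA_0^p,
\end{align}
where $A_0^p=\Lambda_0^p(\mathcal{W})+s_0(\Lambda_0^p)$. The vectors $A_0$ and $A_0^p$ are uniform. They are equal if $\Lambda_0=\Lambda_0^p$, and independent if not. In every case, the law of $(A_0,\Sigma)$ depends on the messages only through $W_{\bv}$.

\emph{Correctness:} For an honest user, \eqref{decode} holds with $A_0^p=A_0$, so it obtains $JW_{\bv}$. If server $0$ sends nothing, the user still obtains $JW_{\bv}$ modulo the column space of $T$. Omitting an answer preserves \eqref{robust}.
\end{proof}

\subsection{Achievability in Theorems~\ref{thm:general} and \ref{thm:free}}
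For Theorem~\ref{thm:free}, apply Lemma~\ref{lem:compile} to the linear maps in Example~\ref{ex:free}, with $L=r=1$ and $r_0=0$. The rate is $\frac1D$.

For Theorem~\ref{thm:general}, we modify the scheme of \cite{het} so that all dedicated servers use one set of random coefficients, as in \cite{srr}. Let $L=r=D$. Draw independent uniform $b(\bu)\in\F^D$ for $\bu\in\Omega$, and put
\begin{align}
f_{n,k}=\sum_{\bu:u_n=k}b(\bu)^TW_{\bu}.
\end{align}
The map $\Lambda_0$ returns $\sum_{\bu}b(\bu)^TW_{\bu}$ and all $f_{n,k}$ with $k\neq0$. These $r_0=D(K-1)+1$ symbols linearly determine every $f_{n,k}$. Hence there is a matrix $T$ with $T\Lambda_0(\mathcal{W})=-\sum_ne_nf_{n,v_n}$. For $n\in[D]$, let
\begin{align}
\Lambda_n(\mathcal{W})=e_n\big(f_{n,v_n}+e_n^TW_{\bv}\big).
\end{align}
This map uses only $\mathcal{W}^n$. Its coefficient vectors are the $b(\bu)$ with $u_n=v_n$, one of them shifted by $e_n$, so they are independent and uniform for every $\bv$. Equation \eqref{additive} holds with $J$ equal to the identity. Lemma~\ref{lem:compile} gives $d=1$ and $d_0=K-1+\frac1D$.

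\section{Optimal Scheme for the $(N,D,2)$ System}\label{sec:binary}
In the last scheme, each $\Lambda_n$ has rank one, although server $n$ sends $L$ symbols. For $K=2$, the unused dimensions can take over most of the central server's work. We place the dedicated servers on a cycle, and read $n\pm1$ cyclically in $[D]$. Let $Z(\bu)=\{n:u_n=v_n\}$ be the set of dedicated servers that can access $W_{\bu}$. It is empty only for the complement $\bv^c$ of $\bv$.

\subsection{Motivating Example}
\begin{example}
Let $D=3$, $L=4$ and $\F=\F_{11}$. The user picks a random basis $\tau,\epsilon_1,\epsilon_2,\epsilon_3$ of $\F^4$. Server $n$ sends one linear combination of the symbols of each accessible $W_{\bu}$ along the direction $a_n(\bu)$ in Table~\ref{tab}.

\begin{table}[htbp]
\centering
\caption{Directions for $D=3$. If $Z(\bu)=\{n\}$, then $a_n(\bu)=\tau$.}
\label{tab}
\setlength{\tabcolsep}{3pt}
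\begin{tabular}{|c|c|c|c|}
\hline
$Z(\bu)$ & $a_1(\bu)$ & $a_2(\bu)$ & $a_3(\bu)$\\ \hline
$\{1,2\}$ & $\tau+2\epsilon_1$ & $\tau-\epsilon_1$ & --\\
$\{2,3\}$ & -- & $\tau+2\epsilon_2$ & $\tau-\epsilon_2$\\
$\{3,1\}$ & $\tau-\epsilon_3$ & -- & $\tau+2\epsilon_3$\\
$\{1,2,3\}$ & $\tau+2\epsilon_1-\epsilon_3$ & $\tau+2\epsilon_2-\epsilon_1$ & $\tau+2\epsilon_3-\epsilon_2$\\ \hline
\end{tabular}
\end{table}

When $Z(\bu)=\{n,n+1\}$, we have $a_n(\bu)+2a_{n+1}(\bu)=3\tau$. So, with suitable weights, every undesired message appears in the sum of the answers only along $\tau$. Two symbols from the central server suffice to cancel this one dimension. The three directions in the last row, together with $\tau$, are independent and carry four different combinations of $W_{\bv}$. The user downloads $3\cdot4+2$ symbols, and the rate is $\frac27$.
\end{example}

\subsection{Achievability in Theorem~\ref{thm:binary}}
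Take $|\F|\geq2^D$, a public injection $\alpha:\Omega\to\F$, and a generator $\theta$ of $\F^*$. Since $2^D-1>D$, we have $\theta^j\neq1$ for $1\leq j\leq D$. Let $r=D+1$, $r_0=2$ and $L\in\{D,D+1\}$.

\subsubsection{Query Construction}
For each $\bu\notin\{\bv,\bv^c\}$, fix nonzero weights $\lambda_n(\bu)$, $n\in Z(\bu)$, such that
\begin{align}
\lambda_{n+1}(\bu)&=\theta\lambda_n(\bu)\quad\text{if }n,n+1\in Z(\bu),\label{lam1}\\
\sum_{n\in Z(\bu)}\lambda_n(\bu)&=\alpha(\bv^c)-\alpha(\bu).\label{lam2}
\end{align}
Such weights exist. The set $Z(\bu)$ is a nonempty proper subset of the cycle, so it splits into maximal arcs. Under \eqref{lam1}, an arc of length $j$ with first weight $\lambda$ has total weight $\lambda\frac{\theta^j-1}{\theta-1}$, which can be made any nonzero element. As $|\F|\geq3$, the nonzero right side of \eqref{lam2} is a sum of any prescribed positive number of nonzero elements.

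The user draws a uniform ordered basis $(\tau,\epsilon_1,\ldots,\epsilon_D)$ of $\F^{D+1}$. For $n\in Z(\bu)$, it sets
\begin{align}
a_n(\bu)=\tau&+\theta\,\mathbf{1}[u_{n+1}=v_{n+1}]\,\epsilon_n\nonumber\\
&-\mathbf{1}[u_{n-1}=v_{n-1}]\,\epsilon_{n-1}.
\end{align}
Independently, for each $\bu\neq\bv$, it draws $b_0(\bu)$ uniformly from $\F^L\setminus\{0\}$, and sets $b_n(\bu)=\lambda_n(\bu)b_0(\bu)$ for $n\in Z(\bu)$. The vectors at $\bv$ are drawn independently of all these. If $L=D+1$, then $(b_0(\bv),\ldots,b_D(\bv))$ is a uniform ordered basis of $\F^L$. If $L=D$, then $(b_1(\bv),\ldots,b_D(\bv))$ is a uniform ordered basis and $b_0(\bv)=b_1(\bv)$. The plan is
\begin{align}
\Lambda_n(\mathcal{W})&=\sum_{\bu:u_n=v_n}a_n(\bu)\,b_n(\bu)^TW_{\bu},\quad n\in[D],\\
\Lambda_0(\mathcal{W})&=\sum_{\bu\in\Omega}\begin{bmatrix}\alpha(\bu)\\1\end{bmatrix}b_0(\bu)^TW_{\bu},\\
T&=\tau\begin{bmatrix}1&-\alpha(\bv^c)\end{bmatrix}.
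\end{align}

\subsubsection{Attribute Privacy}
For each fixed $n\in\{0,\ldots,D\}$ and every $\bv$, the vectors $b_n(\bu)$ in $\Lambda_n$ are independent and uniform on $\F^L\setminus\{0\}$. This settles server $0$. For $n\in[D]$, they are also independent of $a_n(\cdot)$. Since $\mathbf{1}[u_m=v_m]$ is either $u_m$ or $1-u_m$, we can write
\begin{align}
a_n(\bu)=c+u_{n+1}c'+u_{n-1}c''.
\end{align}
The triple $(c,c',c'')$ is obtained from $(\tau,\epsilon_n,\epsilon_{n-1})$ by an invertible $3\times3$ matrix determined by $\bv$. It is thus a uniform linearly independent triple for every $\bv$. Hence the law of $\Lambda_n$ depends only on $v_n$.

\subsubsection{Decoding}
The coefficient of $W_{\bu}$ on the left of \eqref{additive} is
\begin{align}\label{coef}
\big(\alpha(\bu)-\alpha(\bv^c)\big)\tau\,b_0(\bu)^T+\sum_{n\in Z(\bu)}a_n(\bu)b_n(\bu)^T.
\end{align}
It is zero for $\bu=\bv^c$. For $\bu\notin\{\bv,\bv^c\}$, factor out $b_0(\bu)^T$. The coefficient of $\tau$ vanishes by \eqref{lam2}. The vector $\epsilon_n$ occurs only if $n,n+1\in Z(\bu)$, and then its coefficient $\theta\lambda_n(\bu)-\lambda_{n+1}(\bu)$ vanishes by \eqref{lam1}. Thus \eqref{additive} holds, with $J$ equal to \eqref{coef} at $\bu=\bv$.

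Modulo $\tau$, we have $a_n(\bv)=\theta\epsilon_n-\epsilon_{n-1}$. A linear relation among these $D$ vectors has coefficients with $\kappa_{n+1}=\theta\kappa_n$ around the whole cycle, and is trivial because $\theta^D\neq1$. Hence $\tau,a_1(\bv),\ldots,a_D(\bv)$ form a basis.

For $L=D+1$, since $\alpha(\bv)\neq\alpha(\bv^c)$, the matrix $J$ is a product of two invertible matrices. For $L=D$, it is injective modulo $\tau$, which spans the column space of $T$. Lemma~\ref{lem:compile} gives
\begin{align}
(d_0,d)=\Big(\frac2{D+1},\,1\Big)\quad\text{and}\quad\Big(0,\,1+\frac1D\Big).
\end{align}
These are the two corners of \eqref{region}. Time-sharing with independent randomness, and appending constant symbols to the answers, give the rest of the region.

\section{Converse}\label{sec:conv}
Fix any scheme satisfying \eqref{priv}--\eqref{robust}. Entropies are in $q$-ary units. Let $\xi_n=d_n-1$ for $n\in[D]$ and $\xi=\sum_{n\in[D]}\xi_n$. The total download per message symbol is $D+d_0+\xi$.

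\subsection{Converse for Theorem~\ref{thm:free}}
Fix $n\in[D]$, a vector $\bv$, and an honest query tuple for $\bv$. Let $A_{-n}$ denote all answers except $A_n$. A user whose attributes differ from $\bv$ only in coordinate $n$ can send the same queries to all servers other than $n$, and receives the same $A_{-n}$. By \eqref{robust} for that user, $A_{-n}$ is independent of $W_{\bv}$. Together with \eqref{corr}, this gives $I(W_{\bv};A_n|A_{-n},\bv,Q)=L$. Since $H(A_n|\bv,Q)\leq d_nL$,
\begin{align}\label{excess}
0\leq H(A_n|A_{-n},W_{\bv},\bv,Q)\leq\xi_nL.
\end{align}
So $d_n\geq1$ for every $n\in[D]$. We have not used \eqref{access}, and Theorem~\ref{thm:free} follows. From here on, we assume \eqref{access}.

\subsection{Entropy of the Answers on Subsets of Messages}
Let $\pi=(\pi_1,\ldots,\pi_D)$ consist of independent uniform permutations of $\{0,\ldots,K-1\}$, acting on $\Omega$ coordinatewise. Set $\bv=\pi(\bz)$ and draw $Q$ honestly given $\bv$, with $(\pi,Q)$ independent of $(\mathcal{W},\mathcal{S})$. We give the message $W_{\pi(\bu)}$ the \emph{label} $\bu$. The desired message has label $\bz$, and server $n\in[D]$ accesses the labels with $u_n=0$.

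For $X\subseteq\Omega$, let $W[X]$ be the messages with labels in $X$. With $\Theta=(\pi,Q,\mathcal{S})$, define
\begin{align}
g_n(X)&=\tfrac1LH(A_n|W[\Omega\setminus X],\Theta),\quad 0\leq n\leq D,\\
G(X)&=\tfrac1LH(A|W[\Omega\setminus X],\Theta).
\end{align}
For each of these functions, write $g(Y|X)=g(X\cup Y)-g(X)$. We write $\bz$ also for $\{\bz\}$. We need five properties.

\emph{(P1) Each function is zero on $\emptyset$, monotone and submodular. Also, $g_n(Y|X)\leq G(Y|X)$, $G(X)\leq\sum_{n=0}^Dg_n(X)$ and $g_0(\Omega)\leq d_0$.} Indeed, for disjoint $X$ and $Y$,
\begin{align}\label{mi}
L\,g_n(Y|X)=I\big(A_n;W[Y]\,\big|\,W[\Omega\setminus(X\cup Y)],\Theta\big),
\end{align}
and likewise for $G$. As the messages are independent, conditioning on more of them cannot decrease \eqref{mi}, which gives submodularity. The other claims follow directly from \eqref{mi} and the definitions.

\emph{(P2) For $n\in[D]$, $g_n(X)$ depends only on the labels in $X$ with $u_n=0$.} This is \eqref{access}.

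\emph{(P3) Let $\sigma$ permute the values in each coordinate. Then $g_0(\sigma X)=g_0(X)$. For $n\in[D]$, $g_n(\sigma X)=g_n(X)$ if $\sigma_n(0)=0$.} To see this, note that $g_n(X)$ is the expectation of a fixed function of $(\pi_n(0),Q_n,\pi(X))$. By \eqref{priv}, the law of $Q_n$ given $\pi$ depends only on $\pi_n(0)$. Hence $(\pi\circ\sigma,Q_n)$ and $(\pi,Q_n)$ have the same law. For $n=0$, omit $\pi_n(0)$ and use that $Q_0$ is independent of $\pi$.

\emph{(P4) If $\bz\notin X$, then $G(\bz|X)=1$.} This is \eqref{corr}.

\emph{(P5) Let $\prec$ be an order on $[D]$, and let $X_0,\ldots,X_D\subseteq\Omega$. Suppose that each server $n\in[D]$ accesses no label in $X_0$, and none in $X_m$ for $m\prec n$. Then}
\begin{align}
G\Big(\bigcup_{n=0}^DX_n\Big)\geq\sum_{n=0}^Dg_n(X_n).
\end{align}
For this, add $X_0$ first and then the other sets in the order $\prec$. By (P1) and (P2), adding $X_n$ increases $G$ by at least $g_n(X_n)$.

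For $1\leq t\leq K$, let $B^t=\{0,\ldots,t-1\}^D$ and
\begin{align}
\phi_t=g_0(B^t),\qquad c_t=\sum_{n=0}^Dg_n(B^t).
\end{align}
By (P1) and (P4), $\phi_K\leq d_0$ and $c_1\geq1$. For $t\geq2$, $n\in[D]$ and an order $\prec$, define the product sets
\begin{align}
E_0^t&=\{\bu\in B^t:u_m\neq0\text{ for all }m\},\\
E_n^t&=\{\bu\in B^t:u_n=0,\ u_m\neq0\text{ for }m\neq n\},\\
M_n^{t,\prec}&=\{\bu\in B^t:u_n=0,\ u_m\neq0\text{ if }n\prec m\}.
\end{align}
Note that $E_n^t\subseteq M_n^{t,\prec}$, and that $E_0^t$ and the $M_n^{t,\prec}$ partition $B^t$. By (P2) and (P3),
\begin{align}\label{shrink}
g_n(E_n^t)=g_n(B^{t-1}),\qquad0\leq n\leq D.
\end{align}
Finally, with the average taken over all orders, let
\begin{align}
\Gamma_t&=\sum_{n\in[D]}g_n(\bz|E_n^t),\\
\mu_t&=\mathbb{E}_\prec\sum_{n\in[D]}g_n(M_n^{t,\prec}|E_n^t).
\end{align}
By submodularity, $\Gamma_2\geq\cdots\geq\Gamma_K\geq0$.

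\begin{lemma}\label{lem:grow}
For $2\leq t\leq K$,
\begin{align}
\mu_t\geq\tfrac12\Gamma_t,\qquad c_t\geq c_{t-1}+1+\tfrac12\Gamma_t.
\end{align}
\end{lemma}

\begin{proof}
We drop $t$ from the sets, and let $\succ$ be the reverse of $\prec$. Fix $n\in[D]$. Let $\sigma$ swap the values $0$ and $t-1$ in each coordinate $m\prec n$. Then $\sigma E_n\subseteq M_n^\prec$ and $\bz\in\sigma M_n^\succ$. By (P1) and (P3),
\begin{align}
g_n(\bz|E_n)&\leq g_n(M_n^\prec|E_n)+g_n(\bz|M_n^\prec)\nonumber\\
&\leq g_n(M_n^\prec|E_n)+g_n(\sigma M_n^\succ|\sigma E_n)\nonumber\\
&=g_n(M_n^\prec|E_n)+g_n(M_n^\succ|E_n).\label{triangle}
\end{align}
Summing over $n$ and averaging over $\prec$ proves the first claim.

Next, \eqref{triangle} remains true when $\bz$ is deleted from both $M_n^\prec$ and $M_n^\succ$. The deletion has an effect only if $n$ is first or last in the order. In that case, the two sets become $E_n$ and $B'=\{\bu\in B:u_n=0\}\setminus\bz$. Since $D\geq3$, there are two distinct coordinates $m,m'\neq n$. Swapping $0$ and $1$ in coordinate $m$ maps $E_n\cup\bz$ into $B'$: it moves $\bz$, and the labels of $E_n$ stay nonzero in coordinate $m'$. Thus $g_n(B'|E_n)\geq g_n(\bz|E_n)$, as required.

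Now (P1), (P4), (P5) and \eqref{shrink} give
\begin{align}
c_t&\geq G(B)=1+G(B\setminus\bz)\nonumber\\
&\geq1+c_{t-1}+\sum_{n\in[D]}g_n(M_n^\prec\setminus\bz\,|\,E_n).
\end{align}
Averaging this over $\prec$ and $\succ$ proves the second claim.
\end{proof}

The next lemma brings in robust secrecy. By \eqref{excess}, all but $\xi_nL$ symbols of $A_n$ are determined by $W_{\bv}$ and the other answers. So, for messages that no other dedicated server accesses, the central server must supply what is needed to cancel them.

\begin{lemma}\label{lem:cancel}
For $n\in[D]$, $X\subseteq E_0^K$ and $Y\subseteq E_n^K$,
\begin{align}\label{cancel}
g_0(Y|X)\geq g_n(Y)-\xi_n.
\end{align}
Moreover, if $K\geq3$, then
\begin{align}\label{layer}
\phi_{K-1}+\xi\geq c_{K-2}+\mu_{K-1}.
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi=(\Theta,W[\Omega\setminus(X\cup Y)])$. This determines $W_{\bv}$ and every $A_m$ with $m\in[D]\setminus\{n\}$. Hence \eqref{excess} gives $H(A_n|A_0,\Psi)\leq\xi_nL$. Also, $H(A_n|\Psi)=Lg_n(Y)$, and $A_n$ is a function of $(\Psi,W[Y])$. Therefore
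\begin{align}
Lg_0(Y|X)&=I(A_0;W[Y]|\Psi)\nonumber\\
&\geq I(A_0;A_n|\Psi)\geq L\big(g_n(Y)-\xi_n\big).
\end{align}

For \eqref{layer}, let $t=K-1$, fix $\prec$, and put $X_n=E_0^t\cup\bigcup_{m\prec n}M_m^{t,\prec}$. All labels in $X_n$ have $u_n\neq0$. Let $\sigma$ swap $0$ and $K-1$ in every coordinate except $n$. As $B^t$ does not use the value $K-1$, we have $\sigma X_n\subseteq E_0^K$ and $\sigma M_n^{t,\prec}\subseteq E_n^K$. By (P3) and \eqref{cancel},
\begin{align}
g_0(M_n^{t,\prec}|X_n)\geq g_n(E_n^t)+g_n(M_n^{t,\prec}|E_n^t)-\xi_n.
\end{align}
The left sides add up to $\phi_t-g_0(E_0^t)$. Sum over $n$, apply \eqref{shrink}, and average over $\prec$.
\end{proof}

\subsection{Converse for Theorem~\ref{thm:binary}}
For $K=2$, each $E_n^2$ is a single label. Let $\eta=\max_{n\in[D]}g_0(E_n^2|E_0^2)$. By (P1) and (P3), $\eta\leq\phi_1$ and $\phi_1+\eta\leq d_0$. By \eqref{shrink} and \eqref{cancel}, $g_n(\bz)\leq\eta+\xi_n$ for $n\in[D]$. Hence
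\begin{align}
1\leq c_1&\leq\phi_1+D\eta+\xi\nonumber\\
&\leq\frac{D+1}2(\phi_1+\eta)+\xi\leq\frac{D+1}2d_0+\xi.
\end{align}
Since $\xi=D(d-1)\geq0$, this is \eqref{region}. It implies $d_0+\xi\geq\frac2{D+1}$, and the first scheme of Section~\ref{sec:binary} attains equality.

\subsection{Converse for Theorem~\ref{thm:general}}
Let $X_0=E_0^K$, and let $X_1,\ldots,X_D$ be as in (P5). Suppose that $X=\bigcup_{n=0}^DX_n$ does not contain $\bz$. By (P4), $1=G(X\cup\bz)-G(X)$. We bound the first term by (P1) and the second by (P5). With \eqref{shrink}, this gives
\begin{align}\label{last}
1\leq\phi_K-\phi_{K-1}+\sum_{n\in[D]}g_n(X\cup\bz\,|\,X_n).
\end{align}

\subsubsection{The Case $K\geq4$}
Take $X_n=E_n^K$. By (P2), the sum in \eqref{last} is $\Gamma_K$. Since $K-2\geq2$, Lemma~\ref{lem:grow} and $c_1\geq1$ give $c_{K-2}\geq K-2+\frac12\Gamma_2$. Combining this with \eqref{layer} and $\mu_{K-1}\geq\frac12\Gamma_{K-1}$, we obtain
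\begin{align}
d_0+\xi&\geq(\phi_{K-1}+\xi)+(\phi_K-\phi_{K-1})\nonumber\\
&\geq K-2+\tfrac12\Gamma_2+\tfrac12\Gamma_{K-1}+1-\Gamma_K\nonumber\\
&\geq K-1.
\end{align}
The total download is thus at least $K+D-1$.

\subsubsection{The Case $K=3$}
Consider first the natural order $\prec$. For $n<D$, let $\bw_n$ have $0$ in its first $n$ coordinates and $1$ elsewhere. Let $\bw_D$ be the only label in $E_D^2$. The sets $X_n=\{\bw_n\}$ satisfy the condition in (P5).

Within $X\cup\bz$, a server $n<D$ accesses only $\bw_n,\ldots,\bw_{D-1}$ and $\bz$. These lie in $\{0\}^n\times\{0,1\}^{D-n}$. Swapping $0$ and $1$ in the first $n-1$ coordinates maps this set to $M_n^{2,\succ}$, and maps $X_n$ to $E_n^2$. So the $n$th term in \eqref{last} is at most $g_n(M_n^{2,\succ}|E_n^2)$. Server $D$ accesses only $\bw_D$ and $\bz$, so its term is $g_D(\bz|E_D^2)$.

The same construction applies to every order. Averaging over the orders and using $\Gamma_2\leq2\mu_2$, we get
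\begin{align}
1&\leq\phi_3-\phi_2+\mu_2+\frac{\Gamma_2}D\nonumber\\
&\leq\frac{D+2}D\,(\phi_3-\phi_2+\mu_2).
\end{align}
By \eqref{layer},
\begin{align}
d_0+\xi\geq c_1+\mu_2+\phi_3-\phi_2\geq1+\frac D{D+2}.
\end{align}
The total download is thus at least $D+2-\frac2{D+2}$, which completes the proof of Theorem~\ref{thm:general}.

\end{document}
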